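# Descendant Instruments and a Linear Lower Bound on the Width of Complete Graphical Criteria for Linear SEMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan and Kuroki (2010) identify a direct causal effect from a descendant instrument, provided that a certain total effect is identified. We show that this proviso cannot be decided by any criterion definable in fixed-point logic with counting, a language that covers edge removal, d-separation, maximum flows and their iteration. For every large $n$ we construct two acyclic path diagrams on $n$ variables that cannot be distinguished by counting logic with $cn$ variables, for a constant $c>0$. In both, every variable has at most two parents and the graphical conditions of Chan and Kuroki hold. In the first, all direct effects are generically identified by rational formulas. In the second, the target effect can generically take every real value except one. The bound is unconditional and optimal up to the constant, and it fails if only one parent is allowed. The same construction shows that deciding generic identifiability up to finitely many values is polynomial-time equivalent to symbolic determinant identity testing.

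## 1 Introduction

A linear Structural Equation Model (SEM) expresses each observed variable as a linear function of its direct causes plus an error. Its path diagram records the direct causes and the errors that may be correlated. Whether a coefficient can generically be recovered from the covariances depends only on this diagram, and a long line of work has sought a graphical criterion that decides the matter.

Chan and Kuroki (2010) showed that a descendant $W$ of $Y$ can serve as an instrument for an edge $X\to Y$. Their criterion has two parts: a d-separation test after edge removal, and the requirement that the total effect of $Y$ on $W$ be identified. They leave the second part to other graphical methods, and ask whether the combination is complete. Stronger criteria have appeared since. A counterexample to any one of them leaves open the possibility that a further rule of the same kind would finish the job.

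Our aim is to rule out this possibility for a large class of rules at once. We measure a criterion by its *width*, which is roughly the number of vertices it must keep track of simultaneously when counting and iteration are free. The half-trek criterion, for example, has bounded width. We prove the following for acyclic diagrams and generic parameters.

- Every sound and complete criterion has width $\Omega(n)$ on diagrams with $n$ variables, and width $n$ suffices. The lower bound holds even if each variable has at most two parents, all variables other than $X$ and $Y$ are descendants of $Y$, and the d-separation test of Chan and Kuroki is passed. The criterion need only separate effects with a rational formula from effects with infinitely many compatible values.
- With at most one parent per variable, bounded width suffices for that separation.
- Regardless of width, a deterministic polynomial-time criterion for that separation exists if and only if symbolic determinants can be tested for vanishing in deterministic polynomial time.

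Section 2 gives the definitions and Section 3 reviews earlier results. Section 4 first shows that the descendants of $Y$ can simulate any homogeneous linear system with symbolic coefficients, and then derives the statements above. Section 5 discusses what they leave open.

## 2 Preliminaries

A *path diagram* has an acyclic set of directed edges and a set of bi-directed edges. Its linear SEM is

$$V=\sum_{U\in \mathrm{pa}(V)}\alpha_{vu}U+\epsilon_v .$$

The errors are centered Gaussian, with a positive definite covariance matrix $(\gamma_{uv})$. Two distinct vertices with no bi-directed edge between them form a *missing pair*, and for such a pair $\gamma_{uv}=0$. We write $\Sigma=(\sigma_{uv})$ for the observed covariance matrix and $\tau_{vu}$ for the total effect of $U$ on $V$, with $\tau_{vv}=1$. For open paths and d-separation, see Pearl (2009).

A statement holds *generically* if it holds outside a proper algebraic subset of the parameters. A value of an effect is *compatible* with $\Sigma$ if some parameters with that value produce $\Sigma$. An effect is *rationally identified* if it generically equals a fixed rational function of $\Sigma$. It is *finitely identified* if it generically has finitely many compatible values.

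A *criterion* answers yes or no for each diagram with a marked edge $X\to Y$. It is *sound* if it accepts only when $\alpha_{yx}$ is finitely identified. It is *complete* if it accepts whenever $\alpha_{yx}$ is rationally identified. These requirements are deliberately weak: an exact test for rational, unique or finite generic identifiability meets both.

Width is defined by the bijective pebble game of Hella (1996), played with $k$ pairs of pebbles on two marked diagrams of equal size. In each round, Spoiler picks up a pair, Duplicator names a bijection $h$ between the vertex sets, and Spoiler places the pair on a vertex $U$ and on $h(U)$. The diagrams are *$k$-equivalent* if Duplicator can ensure forever that the pebbled pairs preserve equality, the marks, and the presence and absence of both kinds of edges. This holds exactly when the diagrams satisfy the same $k$-variable first-order sentences with counting quantifiers.

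A criterion has *width* at most $k(n)$ if it gives the same answer on any two $k(n)$-equivalent diagrams with $n$ vertices. This is the counting width of Dawar and Wang (2017). Two $n$-equivalent diagrams with $n$ vertices are isomorphic, so every isomorphism-invariant criterion has width at most $n$.

## 3 Previous Results on Identification and Width

Sufficient conditions for identification include IV-pairs (Brito and Pearl 2002), accessory sets (Tian 2007), the half-trek criterion (Foygel et al. 2012), auxiliary variables (Chen et al. 2016) and auxiliary cutsets (Kumor et al. 2020).

Complete results are known when the directed edges form a tree. Van der Zander et al. (2022) used cycles of missing pairs, and Gupta and Bläser (2024) gave a complete randomized polynomial-time algorithm. A recent preprint (arXiv:2612.49087) gives a complete graphical criterion for trees based on counting, and asks whether it extends beyond them.

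For general diagrams, Dörfler et al. (2024) placed generic identifiability in PSPACE. They also proved hardness of identification at a *given* covariance matrix, choosing its entries so as to program the equations of the missing pairs. We program the same equations. Our parameters are generic, however, so every constant and every repeated coefficient must come from the diagram. We know of no earlier width lower bound for identification.

We use a standard description of compatible parameters (see Foygel et al. 2012). For candidate coefficients $\alpha'$, put

$$d_{vu}=\alpha_{vu}-\alpha'_{vu},\qquad D_v=\sum_{U\in\mathrm{pa}(V)}d_{vu}U .$$

The residual of $V$ under $\alpha'$ is $\epsilon_v+D_v$.

**Lemma 1** *The coefficients $\alpha'$ are compatible with $\Sigma$ if and only if*

$$\mathrm{cov}(\epsilon_u+D_u,\ \epsilon_v+D_v)=0\quad\text{for all missing pairs }\{U,V\}. \tag{1}$$

*The effect $\alpha_{yx}$ is finitely identified if and only if, generically, $d_{yx}=0$ in every solution of*

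$$\mathrm{cov}(D_u,\epsilon_v)+\mathrm{cov}(D_v,\epsilon_u)=0\quad\text{for all missing pairs }\{U,V\}. \tag{2}$$

The first statement holds because the residuals are an invertible linear transformation of the variables, so their covariance matrix is always positive definite. The second is the Jacobian criterion, since Equation 2 describes the kernel of the derivative of the parametrization.

The next lemma is Theorem 2 of Chan and Kuroki (2010) with an empty conditioning set.

**Lemma 2** *Let $W$ be a descendant of $Y$. Remove the edges from $Y$ to $W$ and to the ancestors of $W$. Suppose that $W$ is then d-connected to $X$, and is d-separated from $Y$ once $X\to Y$ is also removed. Then, generically,*

$$\alpha_{yx}=\frac{\sigma_{wy}-\tau_{wy}\sigma_{yy}}{\sigma_{wx}-\tau_{wy}\sigma_{xy}} . \tag{3}$$

*Fixed-point logic with counting* (FPC) allows one to quantify over a fixed number of vertices, to count, to compute with polynomially bounded integers, and to enlarge relations repeatedly until they stabilize.

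**Lemma 3** *Every criterion definable in FPC has bounded width (Otto 1997). Maximum flow values and feasibility of explicitly given linear programs are definable in FPC (Anderson et al. 2015).*

Ancestry and d-separation by a given set are reachability questions, so they are definable in FPC, also after a definable set of edges is removed. The half-trek criterion iterates a maximum flow test, and is therefore definable as well.

A criterion that searches over all choices of $z$ vertices, and then runs a fixed FPC test, has width at most $z+O(1)$. To see this, leave $z$ pairs of pebbles on the chosen vertices. Our lower bound thus also applies to exhaustive searches over any $o(n)$ instruments and conditioning variables.

## 4 New Results on the Limits of Graphical Criteria

We first translate linear systems into path diagrams. We then choose two systems that differ by a single sign, which Duplicator can always move away from the pebbles.

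### 4.1 Descendants That Simulate a Linear System

**Example 1** *Consider $X\to Y\to W$ with $X\leftrightarrow Y$ and $X\leftrightarrow W$. The only missing pair is $\{Y,W\}$. Since $\epsilon_y+D_y=Y-\alpha'_{yx}X$, Equation 1 becomes*

$$d_{yx}\gamma_{xw}+d_{wy}(\sigma_{yy}-\alpha'_{yx}\sigma_{xy})=0. \tag{4}$$

*If other information forces $d_{wy}=0$, then $\alpha_{yx}$ is given by Equation 3. If $d_{wy}$ is free, every $\alpha'_{yx}\ne\sigma_{yy}/\sigma_{xy}$ is compatible.*

We will add descendants of $Y$ that decide which of these two cases occurs.

**Definition 1** *A* system *$\mathcal S$ consists of finitely many unknowns, one of which is the output $t_*$, finitely many indeterminates $\xi_s$ ($s\in S$, where $0,1\notin S$), and finitely many equations of the forms*

$$t=\xi_s t'\qquad\text{and}\qquad t=t'+t''.$$

*The unknowns in an equation need not be distinct.*

**Definition 2** *The path diagram $G(\mathcal S)$ has the vertices $X$ and $P$, a* core *consisting of $Y,A,B$ and $M_s$ ($s\in S\cup\{0,1\}$), and two further classes of vertices, called* links *and* gates.

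*Each link has a* type*, which is a core vertex. Each gate has one or two parents in the core and is* attached *to some links. There is a link $L_t$ of type $A$ for each unknown $t$. Each equation, and the output, contributes new vertices as follows.*

| Source | New links (type) | New gates [parents; attached links] |
|---|---|---|
| $t=\xi_st'$ | $H$ ($B$) | $[M_s;\ L_{t'},H]$, $[M_0;\ L_t,H]$ |
| $t=t'+t''$ | $H_0$ ($M_0$), $H_1$ ($M_1$) | $[M_0;\ L_{t'},H_0]$, $[M_1;\ L_{t''},H_1]$, $[M_0,M_1;\ L_t,H_0,H_1]$ |
| output | $H$ ($Y$) | $[A;\ L_{t_*},H]$, $W=[Y;\ H]$ |

*Apart from the edges into gates, the directed edges are:*

- *$X\to Y$, $Y\to A$, $Y\to B$ and $Y\to P$;*
- *$A\to M_s$ and $B\to M_s$ for each $s$;*
- *$Y\to L$ and $P\to L$ for each link $L$.*

*The bi-directed edges are:*

- *$X\leftrightarrow Y$;*
- *an edge from each link to $P$, to its type, and to every other link;*
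- *an edge from each gate to every other vertex except its attached links, with $W\leftrightarrow Y$ omitted.*

Every vertex has at most two parents, and every vertex other than $X$ and $Y$ is a descendant of $Y$. Lemma 2 applies. Indeed, $W\leftrightarrow X$ is an edge. After $Y\to W$ and $X\to Y$ are removed, $Y$ and $W$ are non-adjacent and have no parents, so every path between them contains a collider.

We now solve Equation 1 exactly, for generic parameters. There are four kinds of missing pairs.

**(a) Pairs among $X$, $P$ and the core, other than $\{X,Y\}$.** For $U\in\{A,B,P\}$, the pair $\{X,U\}$ gives $d_{uy}\sigma_{xy}=0$, so $D_u=0$. The pairs $\{A,M_s\}$ and $\{B,M_s\}$ then give $d_{m_sa}\gamma_{aa}=d_{m_sb}\gamma_{bb}=0$, so $D_{m_s}=0$.

The errors of $A,B,P$ and the $M_s$ are uncorrelated with each other and with $X$ and $Y$. Hence all equations of this kind now hold, for every value of $d_{yx}$.

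**(b) A link $L$ with $X$, or with a core vertex other than its type.** We have

$$D_l=d_{lp}\epsilon_p+(d_{ly}+\alpha_{py}d_{lp})Y .$$

The pair $\{X,L\}$ forces $d_{ly}=-\alpha_{py}d_{lp}$. The residual of $L$ is therefore $\epsilon_l+d_{lp}\epsilon_p$. It is uncorrelated with $X$ and with every core error except that of its type. Hence all equations of this kind hold, for every value of $d_{lp}$.

**(c) A gate $R$ with an attached link $L$ of type $C$.** Each core variable $U$ is a linear combination of $X$ and the core errors. Thus $\mathrm{cov}(\epsilon_p,U)=0$ and $\mathrm{cov}(\epsilon_l,U)=\tau_{uc}\gamma_{lc}$. The quadratic term of Equation 1 vanishes, leaving

$$d_{lp}\gamma_{pr}+\gamma_{lc}\sum_{U\in\mathrm{pa}(R)}\tau_{uc}d_{ru}=0 .$$

Rescale the unknowns by $t_L=-d_{lp}/\gamma_{lc}$ and $g_{ru}=d_{ru}/\gamma_{pr}$. The equation becomes

$$t_L=\sum_{U\in\mathrm{pa}(R)}\tau_{uc}\,g_{ru}. \tag{5}$$

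All error covariances have disappeared. The remaining coefficients belong to the core, and so can be shared by many equations.

**(d) The pair $\{Y,W\}$.** This gives Equation 4.

It remains to read Equation 5 for each row of the table. Write $a_s=\alpha_{m_sa}$ and $b_s=\alpha_{m_sb}$, and abbreviate $t_{L_t}$ to $t$.

- In the first row, the two gates have unknowns $g$ and $g'$, and give
 $$t'=a_sg,\quad t_H=b_sg,\qquad t=a_0g',\quad t_H=b_0g'.$$
 These are solvable exactly when $t=\xi_st'$, where we set
 $$\xi_s=\frac{a_0b_s}{a_sb_0}. \tag{6}$$
- In the second row, the first two gates give $t'=a_0t_{H_0}$ and $t''=a_1t_{H_1}$. The two unknowns of the third gate must equal $t_{H_0}$ and $t_{H_1}$, and its remaining equation is $t=a_0t_{H_0}+a_1t_{H_1}$. These are solvable exactly when $t=t'+t''$.
- The last row places no restriction on $t_*$. It gives $t_H=\alpha_{ay}t_*$ and $d_{wy}=\gamma_{pw}\alpha_{ay}t_*$.

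In each row, the new unknowns are uniquely determined by those of $\mathcal S$. The solutions of (a)–(c), with $d_{yx}$ left aside, therefore correspond linearly and bijectively to the solutions of $\mathcal S$ at the values in Equation 6. These values are algebraically independent functions of the parameters, so generic parameters give generic $\xi$.

Suppose first that $\mathcal S$ generically has a solution with $t_*\ne0$. Scaling it makes $d_{wy}$ arbitrary. By Equation 4, every $\alpha'_{yx}\neq\sigma_{yy}/\sigma_{xy}$ is compatible. The excluded value would require $d_{yx}=0$, which generically it does not satisfy. Moreover, $d_{wy}$ is a non-constant rational function of $\alpha'_{yx}$.

Suppose instead that $\mathcal S$ generically has only the zero solution. The coefficients into $A,B,P$ are $\sigma_{ux}/\sigma_{yx}$, and those into $M_s$ are regression coefficients. For each link, $\tau_{ly}=\sigma_{lx}/\sigma_{yx}$. The equations of kind (c) can be written as

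$$\mathrm{cov}\Big(L-\tau_{ly}Y-\alpha'_{lp}(P-\alpha_{py}Y),\ R-\sum_U\alpha'_{ru}U\Big)=0 .$$

Their quadratic terms vanish, so they form a linear system in the $\alpha'_{lp}$ and $\alpha'_{ru}$ with coefficients rational in $\Sigma$. The solution is generically unique, and hence rational by Cramer's rule. It includes $\alpha_{wy}=\tau_{wy}$. Finally, $\alpha_{ly}=\tau_{ly}-\alpha_{lp}\alpha_{py}$, and Equation 3 gives $\alpha_{yx}$. This proves our first theorem.

**Theorem 1** *In $G(\mathcal S)$, each variable has at most two parents, each variable other than $X$ and $Y$ is a descendant of $Y$, and $W$ satisfies the conditions of Lemma 2.*

1. *If $\mathcal S$ has only the zero solution for generic $\xi$, then every direct effect in $G(\mathcal S)$ is rationally identified.*
2. *If $\mathcal S$ has a solution with $t_*\neq0$ for generic $\xi$, then $\tau_{wy}$ is not finitely identified, and the set of compatible values of $\alpha_{yx}$ is generically $\mathbb R\setminus\{\sigma_{yy}/\sigma_{xy}\}$.*

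### 4.2 Descendants That Hide a Sign

**Example 2** *The equations*

$$y_1=(\xi-\xi')y_0,\qquad y_1=(\xi-\xi')y_2,\qquad y_2=y_0$$

*leave $y_0$ free. If $\xi$ and $\xi'$ are exchanged in the second equation, they generically force $y_0=0$.*

We spread this exchange over an expander, using the parity construction of Cai, Fürer and Immerman (1992). Eickmeyer and Grohe (2011) showed that random choices can reveal such a parity to a logic. Here the generic parameters play a similar role.

There is a constant $\eta>0$ such that, for every large even $N$, some 3-regular graph $F$ on $\{1,\dots,N\}$ has at least $\eta|J|$ edges leaving each set $J$ of at most $N/2$ vertices (Bollobás 1988). Fix such a graph, and put $k=\lfloor\eta N/13\rfloor$. Since $\eta\le3$, we have $k<N/4$.

Deleting a set $I$ of at most $k$ vertices from $F$ leaves a component with more than $N/2$ vertices. Otherwise, some union of components would have between $N/4$ and $N/2$ vertices, and would send at least $\eta N/4>3k$ edges to $I$. Call the large component $\mathrm{Big}(I)$. Any two such components intersect, so $I\subseteq I'$ implies $\mathrm{Big}(I')\subseteq\mathrm{Big}(I)$.

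Below, bits are added modulo 2.

**Definition 3** *For $q\in\{0,1\}^N$, the system $\mathcal S_q$ has two indeterminates $\xi_{e,0},\xi_{e,1}$ for each edge $e$ of $F$. It has unknowns $o,y_0,\dots,y_N$, the output $y_0$, and the equations*

$$o=o+o,\qquad y_N=y_0+o .$$

*For each vertex $v$, list its edges as $e_1,e_2,e_3$. For each $\beta\in\{0,1\}^3$ with $\beta_1+\beta_2+\beta_3=q_v$, add a* chain *$(v,\beta)$. It runs through $u_0=y_{v-1}$, two new unknowns $u_1,u_2$, and $u_3=y_v$. For $i=1,2,3$, it imposes*

$$\begin{aligned}
u_i&=(\xi_{e_i,\beta_i}-\xi_{e_i,\beta_i+1})\,u_{i-1}&&\text{if $v$ is the smaller endpoint of $e_i$},\\
u_{i-1}&=(\xi_{e_i,\beta_i}-\xi_{e_i,\beta_i+1})\,u_i&&\text{otherwise.}
\end{aligned}$$

*Here $u=(\xi-\xi')u'$ abbreviates the three equations $w=\xi u'$, $w'=\xi'u'$ and $w=u+w'$, with new unknowns $w,w'$.*

Each chain contributes 41 vertices to $G(\mathcal S_q)$, which has $168N+22$ vertices in all.

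**Solving the system.** Put $z_e=\xi_{e,0}-\xi_{e,1}$, which is generically nonzero. A chain determines its internal unknowns from $y_{v-1}$, and all four chains at $v$ impose the same relation:

$$y_v=(-1)^{q_v}\Big(\prod_{e\ni v}z_e^{\pm1}\Big)y_{v-1}.$$

The exponent is $+1$ at the smaller endpoint of $e$ and $-1$ at the larger. Each $z_e$ therefore cancels when these relations are composed, and

$$y_N=(-1)^{q_1+\dots+q_N}\,y_0 .$$

The other two equations say that $o=0$ and $y_N=y_0$. So $y_0$ is free if $q$ has even weight, and zero is the only solution if $q$ has odd weight.

Let $\delta_v$ be the indicator vector of $v$. We show next that $G(\mathcal S_0)$ and $G(\mathcal S_{\delta_1})$ are $k$-equivalent. The strategy is the usual one for parity constructions (Cai et al. 1992; Dawar and Richerby 2007).

**Symmetries.** Let $\widehat G$ be the diagram of the system with all eight chains at each vertex. Each $G(\mathcal S_q)$ is an induced subdiagram of $\widehat G$.

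Let $f$ assign a bit to each edge of $F$. Rename $\xi_{e,b}$ as $\xi_{e,b+f_e}$, and send the chain $(v,\beta)$ to $(v,\beta+(f_{e_1},f_{e_2},f_{e_3}))$. This preserves the system, so it induces an automorphism $\phi_f$ of $\widehat G$. It changes the parity of the chains at $v$ by $(\partial f)_v=\sum_{e\ni v}f_e$.

Say that a vertex of $\widehat G$ is *located at* $v$ if it is contributed by a chain at $v$, or if it is $M_{e,b}$ and $v$ is the smaller endpoint of $e$. Its image under $\phi_f$ depends only on the bits of the edges at $v$. The other vertices, including $X,Y,W$, have no location and are fixed by every $\phi_f$.

**The game.** Let $I$ be the set of locations of the pebbled vertices. Duplicator maintains an assignment $f$ and a vertex $r$ of $F$ such that:

- $\phi_f$ maps each pebbled vertex of $G(\mathcal S_0)$ to its partner in $G(\mathcal S_{\delta_1})$;
- $\partial f=\delta_1+\delta_r$;
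- $r\in\mathrm{Big}(I)$.

Initially, $f=0$ and $r=1$. When Spoiler picks up a pair, the conditions persist, and now $|I|\le k-1$.

For each $v$, Duplicator chooses $r_v\in\mathrm{Big}(I\cup\{v\})$ and a path from $r$ to $r_v$ inside $\mathrm{Big}(I)$. Let $f^v$ be $f$ with the bits on this path flipped. Then $\partial f^v=\delta_1+\delta_{r_v}$. The path avoids $I$, so $\phi_{f^v}$ agrees with $\phi_f$ on all pebbled vertices.

Since $r_v\ne v$, the map $\phi_{f^v}$ sends the vertices of $G(\mathcal S_0)$ located at $v$ bijectively to those of $G(\mathcal S_{\delta_1})$ located at $v$. Duplicator names the bijection that equals $\phi_{f^v}$ at each location $v$ and fixes the vertices without a location.

If Spoiler pebbles a vertex located at $v$, the three conditions hold for $(f^v,r_v)$. If the vertex has no location, they hold for $(f,r)$. The pebbled pairs always agree with an automorphism of $\widehat G$ that fixes the marks, so Duplicator wins.

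To reach any large size $n$, take the largest even $N$ with $168N+22\le n$ and add unused indeterminates. Their vertices have no location. Together with Theorem 1, this gives the main result.

**Theorem 2** *There is a constant $c>0$ such that, for every large $n$, there are $\lceil cn\rceil$-equivalent path diagrams $G_n$ and $G'_n$ on $n$ variables, with $X,Y,W$ marked, that have the following properties.*

1. *In both, each variable has at most two parents, each variable other than $X$ and $Y$ is a descendant of $Y$, and $W$ satisfies the conditions of Lemma 2.*
2. *In $G_n$, every direct effect is rationally identified, and $\alpha_{yx}$ is obtained from Equation 3.*
3. *In $G'_n$, $\tau_{wy}$ is not finitely identified, and generically every real number except $\sigma_{yy}/\sigma_{xy}$ is a compatible value of $\alpha_{yx}$.*

*Consequently, the least width of a sound and complete criterion is $\Theta(n)$. Every sound criterion of width $o(n)$ rejects $G_n$ for all large $n$.*

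### 4.3 Conditioning Sets of Any Size

IV-pairs and the three theorems of Chan and Kuroki allow arbitrarily large conditioning sets, so Lemma 3 does not cover them directly. We show that large sets give no advantage in our diagrams. Restricting a separator to an ancestral set is a standard device (see van der Zander et al. 2015).

Let $G_1$ and $G_2$ arise from $G(\mathcal S)$ by removing directed edges. Suppose that $\boldsymbol Z$ d-connects one pair of vertices in $G_1$ and d-separates another pair in $G_2$.

Take a shortest open path between the first pair. Links have no children and are pairwise joined by bi-directed edges. If the path contained three links, joining the first directly to the last would give a shorter open path. The same holds for gates. So the path contains at most two links, two gates, and $X,Y,A,B,P$, together with some of the $M_s$. The $M_s$ are pairwise non-adjacent, so the path has at most 19 vertices.

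Collect the endpoints and non-colliders of the path, the second pair, and, for each collider, a member of $\boldsymbol Z$ that opens it. Let $\boldsymbol K$ consist of these at most 21 vertices and their ancestors in $G(\mathcal S)$. Each vertex has at most six proper ancestors, so $|\boldsymbol K|\le147$.

The path remains open given $\boldsymbol Z\cap\boldsymbol K$. A path in $G_2$ between the second pair that is open given $\boldsymbol Z\cap\boldsymbol K$ lies inside $\boldsymbol K$, and would therefore also be open given $\boldsymbol Z$. Thus $\boldsymbol Z\cap\boldsymbol K$ can replace $\boldsymbol Z$. The other conditions on $\boldsymbol Z$ in these criteria only exclude vertices, so they pass to subsets.

The same argument applies to accessory sets as stated in Lemma 2 of Chan and Kuroki. At most two paths are needed, and the shortening leaves the arrowheads at the surviving vertices unchanged.

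On every $G(\mathcal S)$, each of these rules therefore agrees with a rule definable in FPC. Since FPC is closed under iteration, we obtain the following.

**Corollary 1** *Consider a procedure that records effects as identified, in rounds, until nothing changes. Suppose that each round applies IV-pairs, accessory sets and Theorems 1–3 of Chan and Kuroki, with unrestricted conditioning sets, along with any fixed finite list of further rules definable in FPC. For all large $n$, the procedure gives the same verdict on $\alpha_{yx}$ in $G_n$ as in $G'_n$, and likewise on $\tau_{wy}$. It cannot be both sound and complete.*

### 4.4 Variables with One Parent

We now show that two parents are necessary in Theorem 2. The analysis by cycles of missing pairs follows the work on trees cited in Section 3. We include it to verify the width.

Suppose that each variable has at most one parent. Rescale the variables so that every direct effect equals 1. The error covariances remain generic. Writing $d_v$ for the unknown at $V$, Equation 2 becomes

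$$\ell_{uv}d_u+\ell_{vu}d_v=0,\qquad \ell_{uv}=\sum_{J\text{ a proper ancestor of }U}\gamma_{jv}.$$

Each $\ell_{uv}$ is zero or a sum of distinct free parameters. The nonzero forms are irreducible, and are proportional only when they are equal.

Join a missing pair $\{U,V\}$ in an auxiliary graph when both of its forms are nonzero. A solution with $d_y\neq0$ exists exactly when the component of $Y$ meets two conditions:

- None of its vertices $U$ belongs to a missing pair with $\ell_{uv}\neq0=\ell_{vu}$.
- The product of $-\ell_{uv}/\ell_{vu}$ over the steps of each closed walk is 1.

By unique factorization, the second condition says that each closed walk has even length, and that each form occurs equally often in the numerator and the denominator. It is enough to check walks of length at most $n$.

A form is named by two vertices, and equality of forms is first-order definable from the ancestor relation. For a given form, a violating walk can be detected by reachability with counters bounded by $n$. Both conditions are therefore definable in FPC, which yields the next theorem.

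**Theorem 3** *On acyclic diagrams with at most one parent per variable, finite identifiability of a direct effect is decided by a criterion of bounded width.*

### 4.5 Criteria of Unrestricted Width

An efficient algorithm can have large width, for example by making choices according to the order of its input. Theorem 1 also constrains such algorithms.

*Symbolic determinant identity testing* (SDIT) asks whether $\det Q(\xi)$ vanishes identically, where $Q$ is a square matrix of affine forms with integer coefficients. Given $Q$, introduce new indeterminates $\xi'_i$ and consider

$$Q(\xi)u=0,\qquad t_*=\sum_i\xi'_iu_i .$$

This can be written in polynomial time as a system whose auxiliary unknowns are linear functions of $u$. Zero is expressed by $o=o+o$, equality by $t=t'+o$, negation by $o=t+t'$, and integer multiples by doubling and adding.

If $\det Q\not\equiv0$, the generic solution space is zero. Otherwise $Q$ has a nonzero polynomial kernel vector, which generically gives $t_*\ne0$. By Theorem 1, any sound and complete criterion decides SDIT.

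For the converse, take any acyclic diagram and write $D_v=\sum_jh_{vj}\epsilon_j$, with new unknowns $h_{vj}$. Set $d_{vu}=0$ and $\alpha_{vu}=0$ when $U$ is not a parent of $V$. Equation 2 is equivalent to

$$d_{vu}=h_{vu}-\sum_jh_{vj}\alpha_{ju}\quad\text{for all }U,V,$$

$$\sum_j(h_{uj}\gamma_{jv}+h_{vj}\gamma_{ju})=0\quad\text{for all missing pairs }\{U,V\}.$$

The coefficients are affine in the parameters. By Lemma 1, $\alpha_{yx}$ is finitely identified exactly when appending the equation $d_{yx}=0$ does not raise the generic rank.

Ranks can be computed with SDIT. A $p\times p'$ matrix has rank at least $r$ exactly when it becomes nonsingular after bordering with $p-r$ columns and $p'-r$ rows of new indeterminates, with zeros in the corner. We arrive at our last theorem.

**Theorem 4** *Deciding whether a direct effect in an acyclic path diagram is finitely identified is equivalent to SDIT under deterministic polynomial-time Turing reductions. SDIT reduces to every sound and complete criterion, even on diagrams with property 1 of Theorem 2.*

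Kabanets and Impagliazzo (2004) proved that if SDIT is in P, then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas. A sound and complete criterion running in deterministic polynomial time would establish this open disjunction.

## 5 Discussion and Conclusion

A descendant instrument transfers the identification problem from a direct effect to a total effect. We have shown that the transferred problem can encode any homogeneous symbolic linear system. As a result, no finite list of further FPC rules completes the method of Chan and Kuroki. For the same reason, the counting criterion for trees has no complete extension of sublinear width to diagrams with two parents per variable.

The effect in $G_n$ is easy to compute. It requires some instrumental variable ratios and regressions, one linear system, and Equation 3. Evaluating Equation 2 at random parameters also distinguishes $G_n$ from $G'_n$ in randomized polynomial time. Theorem 2 thus separates criteria of small width from elementary numerical algebra, with no complexity assumption.

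Theorem 2 does not exclude criteria that search over vertex sets of linear size in ways not covered by Section 4.3. Theorem 4 applies to them if they are deterministic and efficient, but it gives a barrier and not an impossibility proof. Our diagrams also have many bi-directed edges. We do not know whether a linear width bound holds when the total degree of every vertex is bounded.

## References

Matthew Anderson, Anuj Dawar, and Bjarki Holm. Solving linear programs without breaking abstractions. *Journal of the ACM*, 62(6), 2015.

Béla Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9(3), 1988.

Carlos Brito and Judea Pearl. Generalized instrumental variables. In *UAI*, 2002.

Jin-Yi Cai, Martin Fürer, and Neil Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4), 1992.

Hei Chan and Manabu Kuroki. Using descendants as instrumental variables for the identification of direct causal effects in linear SEMs. In *AISTATS*, pages 73–80, 2010.

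Bryant Chen, Judea Pearl, and Elias Bareinboim. Incorporating knowledge into structural equation models using auxiliary variables. In *IJCAI*, 2016.

Anuj Dawar and David Richerby. The power of counting logics on restricted classes of finite structures. In *CSL*, 2007.

Anuj Dawar and Pengming Wang. Definability of semidefinite programming and Lasserre lower bounds for CSPs. In *LICS*, 2017.

Julian Dörfler, Benito van der Zander, Markus Bläser, and Maciej Liśkiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528, 2024.

Kord Eickmeyer and Martin Grohe. Randomisation and derandomisation in descriptive complexity theory. *Logical Methods in Computer Science*, 7(3), 2011.

Rina Foygel, Jan Draisma, and Mathias Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40(3), 2012.

*Generic identification in tree-shaped structural causal models: A complete graphical criterion.* Preprint, arXiv:2612.49087.

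Aaryan Gupta and Markus Bläser. Identification for tree-shaped structural causal models in polynomial time. In *AAAI*, 2024.

Lauri Hella. Logical hierarchies in PTIME. *Information and Computation*, 129(1), 1996.

Valentine Kabanets and Russell Impagliazzo. Derandomizing polynomial identity tests means proving circuit lower bounds. *Computational Complexity*, 13, 2004.

Daniel Kumor, Carlos Cinelli, and Elias Bareinboim. Efficient identification in linear structural causal models with auxiliary cutsets. In *ICML*, 2020.

Martin Otto. *Bounded Variable Logics and Counting.* Springer, 1997.

Judea Pearl. *Causality: Models, Reasoning, and Inference.* Cambridge University Press, 2nd edition, 2009.

Jin Tian. A criterion for parameter identification in structural equation models. In *UAI*, 2007.

Benito van der Zander, Johannes Textor, and Maciej Liśkiewicz. Efficiently finding conditional instruments for causal inference. In *IJCAI*, 2015.

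Benito van der Zander, Marcel Wienöbst, Markus Bläser, and Maciej Liśkiewicz. Identification in tree-shaped linear structural causal models. In *AISTATS*, 2022.
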